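# CONDITIONS FOR AN EXACT LINEAR RATE IN THE BOUNDED DETERIORATION THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $F'$ be Hölder continuous of order $p$ at a zero $x_*$ of $F$, and let $M=I-B_*^{-1}F'(x_*)$ have spectral radius $\rho\in(0,1)$. Dennis and Walker proved that the iteration $x_{k+1}=x_k-B_k^{-1}F(x_k)$, started close enough to $(x_*,B_*)$, achieves any prescribed linear rate above $\rho$ if $\{B_k\}$ is of bounded deterioration. We show that if $B_k$ also retains $d$ secant equations consistent with $B_*$, then locally $x_k-x_*=M^k\xi+O(r^k)$ for any prescribed $r>\max\{\tau_d,\rho^{1+p}\}$. Here $\tau_d$ is the $(d+1)$st largest modulus among the roots of the minimal polynomial of $M$, and neither term of the threshold can be lowered. Every direct fixed-scale least-change secant update consistent with $B_*$ has such a local expansion, with $r<\rho$, for an open dense set of $M$. When $F'(x_*)$ and $B_*$ are symmetric positive definite, the BFGS and DFP updates consistent with $B_*$ give errors $O(\rho^k)$ from every symmetric positive definite $B_0$, provided $x_0$ is near enough to $x_*$.

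## 1. Introduction.

A quasi-Newton method whose matrices approximate something other than the Jacobian is usually judged against the stationary iteration that it imitates. By the bounded deterioration theorem of Dennis and Walker [8], the loss in the linear rate can be made arbitrarily small. This paper asks when there is no loss, and how closely the iterates then follow a stationary sequence.

Let $F:\Omega\to R^n$ be differentiable on an open convex set containing a zero $x_*$, and consider

$$x_{k+1}=x_k-B_k^{-1}F(x_k). \tag{1.1}$$

Throughout the paper there are $\gamma\ge0$ and $p\in(0,1]$ with

$$|F'(x)-F'(x_*)|\le\gamma|x-x_*|^p,\qquad x\in\Omega. \tag{1.2}$$

We use $|\cdot|$ for a vector norm and its operator norm, and $\|\cdot\|$ for any fixed matrix norm. Given a nonsingular $B_*$, we put $A=F'(x_*)$ and $M=I-B_*^{-1}A$. We always assume that the spectral radius $\rho$ of $M$ satisfies $0<\rho<1$, and we call the eigenvalues of modulus $\rho$ *dominant*. We also write

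$$e_k=x_k-x_*,\quad s_k=x_{k+1}-x_k,\quad E_k=B_k-B_*,\quad \sigma_k=\max\{|e_k|,|e_{k+1}|\},\quad \theta_k=\frac{|E_ks_k|}{|s_k|}.$$

An update rule, possibly multivalued, is of *bounded deterioration* if it gives

$$\|E_{k+1}\|\le(1+\alpha_1\sigma_k^p)\|E_k\|+\alpha_2\sigma_k^p \tag{1.3}$$

whenever $(x_k,B_k)$ lies in a fixed neighborhood of $(x_*,B_*)$. We use the same term if (1.3) holds with $B_k^{-1}-B_*^{-1}$ in place of $E_k$.

Extending Broyden-Dennis-Moré [3], Dennis and Walker [8] obtained from (1.3) every q-linear rate in $(|M|,1)$, on a neighborhood depending on the rate. Extending Dennis-Moré [6], they also showed that $\theta_k\to0$ then implies $\limsup|e_{k+1}|/|e_k|\le|M|$. This "ideal" rate was established for least-change secant updates in [9] and for wider classes by Martínez [11], [12]. These are the closest published results known to us. They bound the error by $|M|^ke^{o(k)}$, which allows it to exceed the stationary bound by an unbounded factor.

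The explicit rates of Rodomanov-Nesterov [14] and Lin-Ye-Zhang [10] belong to the case $M=0$. For diagonalizable $M$, the theory of perturbed difference equations [2], [5] would remove the extra factor if $\sum\theta_k$ were finite. The usual least-change argument, however, gives only $\sum\theta_k^2<\infty$.

We obtain the missing information from the secant equation. Say that $\{B_k\}$ *retains $d$ secant equations* if

$$|E_ks_{k-j}|\le\alpha_3\sigma_{k-j}^p|s_{k-j}|,\qquad 1\le j\le\min\{d,k\}. \tag{1.4}$$

For $d=0$ this is no condition. For $d=1$ it holds whenever $B_{k+1}s_k=y_k$ and $y_k$ is *consistent with* $B_*$, meaning that

$$|y_k-B_*s_k|\le\alpha_3\sigma_k^p|s_k|. \tag{1.5}$$

Section 2 proves that (1.3) and (1.4) make the error locally equal to a stationary sequence $M^k\xi$ plus a remainder, and finds the sharp threshold for the rate of that remainder. The case $d=0$ gives the rates of [8]. If the minimal polynomial of $M$ has at most $d$ roots of modulus $\rho$, the whole loss is a single factor, independent of $k$, which tends to one as the start approaches $(x_*,B_*)$. Section 3 treats symmetric secant methods on symmetric positive definite problems. There one secant equation makes the accumulating loss quadratic in the $\theta_k$, with no condition on the dominant eigenvalues.

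The remaining sections contain applications. Section 4 sharpens the theorem of [8] on the Jacobi-secant iteration, in the form that renews each entry whenever possible. Section 5 treats least-change secant updates.

## 2. Convergence results.

A *run* is a sequence $(x_k,B_k)$ produced by (1.1) and the update rule. If it reaches $x_*$, we continue it as a constant sequence with $\theta_k=0$. The letter $C$ denotes constants that may depend on the problem, the norms, the constants in the hypotheses and the rates chosen, but not on $k$ or the run. Put

$$\Delta=\|E_0\|+|e_0|^p .$$

We use Theorems 2.1 and 2.2 of [8] in the following form. *If the rule is of bounded deterioration and $|M|<r_1<1$ in some operator norm, then every run with $\Delta$ small enough exists, stays in the neighborhood where (1.3) holds, and satisfies $|e_{k+1}|\le r_1|e_k|$ in that norm.*

Such a norm exists for each $r_1\in(\rho,1)$. Then $S=\sum\sigma_k^p\le C|e_0|^p$, and (1.3) gives $\|E_k\|\le e^{\alpha_1S}(\|E_0\|+\alpha_2S)$. Hence, for small $\Delta$,

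$$|e_l|\le Cr_1^{\,l-k}|e_k|\quad(l\ge k),\qquad \|E_k\|\le C\Delta. \tag{2.1}$$

This also holds for the inverse form of (1.3), since inversion is bi-Lipschitz near $B_*$.

Let $R_k=F(x_k)-Ae_k$, so that $|R_k|\le\gamma|e_k|^{1+p}$. Iteration (1.1) can be written as

$$e_{k+1}=Me_k+\varphi_k,\qquad s_k=(M-I)e_k+\varphi_k,\qquad \varphi_k=-B_*^{-1}(E_ks_k+R_k). \tag{2.2}$$

Our first statement is the standard variation of constants argument; compare [2], [5].

**Lemma 2.1.** *Suppose that $r>0$ is not the modulus of an eigenvalue of $M$. If $|\varphi_k|\le\eta r^k$ for all $k$, then $|e_k-M^k\xi|\le C\eta r^k$ for some $\xi\in R^n$ and all $k\ge0$.*

*Proof:* Let $P$ be the spectral projector for the eigenvalues of modulus greater than $r$, and let $M_+$ be the restriction of $M$ to its range. For some $t<1$ we have $|M^j(I-P)|\le C(tr)^j$ and $|M_+^{-j}P|\le C(t/r)^j$. With $\xi=e_0+\sum_{i\ge0}M_+^{-1-i}P\varphi_i$,

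$$e_k-M^k\xi=\sum_{i<k}M^{k-1-i}(I-P)\varphi_i-\sum_{i\ge k}M_+^{k-1-i}P\varphi_i .$$

Each sum has norm at most $C\eta r^k$. ∎

List the roots $\lambda_1,\dots,\lambda_m$ of the minimal polynomial of $M$, with multiplicity, in order of nonincreasing modulus. Set $\tau_d=|\lambda_{d+1}|$ for $d<m$ and $\tau_d=0$ for $d\ge m$. Thus $\tau_0=\rho$.

**Theorem 2.2.** *Let the update rule be of bounded deterioration, let $d\ge0$ and $\alpha_3\ge0$, and let*

$$r>\max\{\tau_d,\rho^{1+p}\}.$$

*There are $\delta_r>0$ and $C$ such that every run with $\Delta<\delta_r$ exists and converges to $x_*$, and, if it satisfies (1.4), there is a $\xi\in R^n$ with*

$$|e_k-M^k\xi|\le C\Delta\,|e_0|\,r^k,\qquad k=0,1,\dots. \tag{2.3}$$

*If $\gamma=\alpha_3=0$, it is enough that $r>\tau_d$. Whenever (2.3) holds with $r\le\rho$, which can be arranged if $\tau_d<\rho$, we also have*

$$|e_k|\le(1+C\Delta)\,|M^k|\,|e_0|,\qquad k=0,1,\dots. \tag{2.4}$$

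*Proof:* By decreasing $r$ we may assume that $r<1$ and that $r$ is not the modulus of an eigenvalue. Choose $r_0\in(\tau_d,r)$, and choose $r_1\in(\rho,1)$ with $r_1^{1+p}\le r$. By (2.1), $|R_k|$ and the right sides of (1.4) are at most $C\Delta|e_0|r^k$. If $\gamma=\alpha_3=0$, these terms vanish and any $r_1\in(\rho,1)$ will do. Define

$$\Phi_k=\max_{i\le k}r^{-i}|\varphi_i|,\qquad q(z)=\prod_{|\lambda_i|>\tau_d}(z-\lambda_i)=\sum_{j=0}^{\ell}q_jz^{\ell-j}.$$

The polynomial $q$ is real, $q_0=1$, and $\ell\le d$. Since $q(M)$ annihilates the generalized eigenspaces of all eigenvalues of modulus greater than $\tau_d$, we have $|M^jq(M)|\le Cr_0^j$.

For $k\ge\ell$ put $h_k=\sum_{j=0}^\ell q_js_{k-j}$. Applying (2.2) from the index $k-\ell$ onward gives

$$|h_k-(M-I)q(M)e_{k-\ell}|\le C\sum_{i=k-\ell}^k|\varphi_i|.$$

Substituting $e_{k-\ell}=M^{k-\ell}e_0+\sum_{i<k-\ell}M^{k-\ell-1-i}\varphi_i$, we obtain

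$$|h_k|\le Cr_0^k|e_0|+C\sum_{i\le k}r_0^{k-i}|\varphi_i|\le Cr^k(|e_0|+\Phi_k). \tag{2.5}$$

Now

$$E_ks_k=E_kh_k-\sum_{j=1}^{\ell}q_jE_ks_{k-j}.$$

The first term is controlled by (2.1) and (2.5), and the sum by (1.4). Therefore

$$|\varphi_k|\le C\Delta\, r^k(|e_0|+\Phi_k). \tag{2.6}$$

For $k<\ell$, inequality (2.6) follows directly from (2.1). Taking maxima gives $\Phi_k\le C\Delta(|e_0|+\Phi_k)$, so $\Phi_k\le2C\Delta|e_0|$ once $C\Delta\le1/2$. Lemma 2.1 now gives (2.3).

The case $k=0$ of (2.3) is $|\xi-e_0|\le C\Delta|e_0|$. If $r\le\rho$, then $r^k\le|M^k|$, and (2.4) follows. ∎

If $|M|\le r_*$, then (2.4) bounds the error by $(1+C\Delta)r_*^k|e_0|$. So the endpoint $r_*$, which [8] excludes, is reached up to one constant factor. For example, this holds for every rule of bounded deterioration that retains one secant equation, provided $M$ has just one dominant eigenvalue and it is semisimple. No least-change property or inner product norm is needed.

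Suppose further that $r<\rho$ and that $\xi$ has a nonzero dominant component. Then $|s_k|$ is eventually at least a positive multiple of $\rho^k$, and the proof gives $\theta_k=O((r/\rho)^k)$. The condition $\theta_k\to0$ of [8, Theorem 3.1] is thus a conclusion in this case.

We turn to sharpness. By (2.2), any relation $e_k=M^k\xi+O(r^k)$ forces $\varphi_k=O(r^k)$. For the scalar function $F(x)=(1-\rho)x-|x|^{1+p}$, with $B_k=B_*=1$ and $x_0>0$, we have $\varphi_k\ge(\rho^kx_0)^{1+p}$. So the term $\rho^{1+p}$ cannot be lowered in general. The term $\tau_d$ cannot be lowered for any $M$.

**Theorem 2.3.** *Let $F(x)=A(x-x_*)$. Call a run admissible if it satisfies (1.3) and (1.4) with $\alpha_1=\alpha_2=\alpha_3=0$.*

*(a) If $0<r<\tau_d$, there are admissible runs with arbitrarily small $\Delta$ for which no $\xi$ satisfies $e_k=M^k\xi+O(r^k)$.*

*(b) If $M$ has more than $d$ distinct dominant eigenvalues, there are admissible runs with arbitrarily small $\Delta$ and $\liminf|e_k|^{1/k}>\rho$.*

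*Proof:* We use the Euclidean norm. Let $L_k$ be the span of the steps $s_{k-j}$, $1\le j\le\min\{d,k\}$.

(a) Fix $\eta\in(r/\tau_d,1)$. Choose $r_-<\tau_d<r_+<1$ so that $r<\eta r_-$ and $\eta r_+<r_-$, and so that neither $r_+$ nor $\eta r_+$ is the modulus of an eigenvalue. Let $P$ be the spectral projector for the eigenvalues of modulus at least $\tau_d$. On its range, the minimal polynomial of $M$ has degree at least $d+1$. Hence $n>d$, and there is a $v$ for which $Pv,MPv,\dots,M^dPv$ are independent. Let $e_0$ be a small nonzero multiple of $v$.

At step $k$, choose a unit vector $u_k\perp L_k$ with $(M-I)e_k\in L_k+\operatorname{span}\{u_k\}$. Put $B_k=B_*(I+t_ku_ku_k^T)$, where $t_k>0$ is determined by $\|E_k\|=\delta\eta^k$ and $\delta$ is small. This run is admissible, and $t_k$ lies between two fixed positive multiples of $\delta\eta^k$. Since $s_k\in L_k+\operatorname{span}\{u_k\}$,

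$$|\varphi_k|=t_k\operatorname{dist}(s_k,L_k).$$

The proof of Theorem 2.2, applied with the rate $r_+$, gives $|h_k|\le Cr_+^k|e_0|$. Hence $\operatorname{dist}(s_k,L_k)\le Cr_+^k|e_0|$ for all $k$. By Lemma 2.1 there is a $\zeta$ with

$$|e_k-M^k\zeta|\le C\delta|e_0|(\eta r_+)^k.$$

In particular $|\zeta-e_0|\le C\delta|e_0|$. For small $\delta$, the vectors $w_i=M^iP(M-I)\zeta$, $0\le i\le d$, are therefore independent. For $k\ge d$ and any real $c=(1,c_1,\dots,c_d)$,

$$P\sum_{j=0}^dc_js_{k-j}=M^{k-d}\sum_{j=0}^dc_jw_{d-j}+O\big(|c|(\eta r_+)^k\big).$$

On the range of $P$, the inverse of $M$ has spectral radius less than $1/r_-$. So the first term on the right has norm at least a positive multiple of $|c|r_-^k$, uniformly in $c$ and $k$. It follows that $\operatorname{dist}(s_k,L_k)$ is eventually at least a positive multiple of $r_-^k$. Since $\eta r_->r$, the sequence $\varphi_k$ is not $O(r^k)$.

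(b) Let $v$ be a real sum of eigenvectors, one for each dominant eigenvalue. On the invariant subspace generated by $v$, the map $M/\rho$ is an isometry of a suitable norm. Let $e_0$ be a small nonzero multiple of $v$, and for numbers $t_k\in[0,\bar t\,]$ define $e_{k+1}=(1+t_k)Me_k$.

Apart from scalar factors, $s_{k-d},\dots,s_k$ are the images under a common isometry of

$$\big((1+t_{k-d+i})M-I\big)M^iv,\qquad 0\le i\le d.$$

When the $t_i$ vanish, these vectors are independent by the Vandermonde determinant. They are therefore uniformly independent if $\bar t$ is small. The same applies to the shorter lists that occur for $k<d$. Thus the component $z_k$ of $s_k$ orthogonal to $L_k$ has length between two fixed positive multiples of $|e_k|$. Put

$$E_k=-t_kB_*Me_kz_k^T/|z_k|^2 .$$

Then $E_k$ vanishes on $L_k$, and $B_ks_k=B_*(M-I)e_k=-F(x_k)$.

With the earlier $t_i$ fixed, $\|E_k\|$ is continuous in $t_k$ and lies between $c_1t_k$ and $c_2t_k$, for fixed $c_1,c_2>0$. For small $\delta$ we can therefore choose each $t_k$ so that $\|E_k\|=\delta$, and $B_k$ is then nonsingular. The run is admissible, and $\liminf|e_k|^{1/k}\ge\rho(1+\delta/c_2)$. ∎

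Part (b) with $d=0$ shows that (1.3) alone cannot guarantee the rate $\rho$ for any $M$. For diagonalizable $M$, the two theorems give a characterization: (1.3) and (1.4) guarantee local errors $O(\rho^k)$ if and only if $M$ has at most $d$ distinct dominant eigenvalues.

## 3. Speed of convergence in the symmetric case.

In this section $A$ and $B_*$ are symmetric and $B_*$ is positive definite. Since $\rho<1$, the matrix $A$ is also positive definite, and $M$ has norm $\rho$ with respect to $|v|_A=(v^TAv)^{1/2}$. Both $\rho$ and $-\rho$ may be eigenvalues. In that event Theorem 2.3 shows that one secant equation does not suffice by itself. When the $B_k$ are symmetric, however, the first order effect of $\theta_k$ cancels after the first step.

**Theorem 3.1.** *Let $x_0,\dots,x_k$ be generated by (1.1) with symmetric matrices that retain one secant equation. Suppose that $|B_j|\le\beta$, $|B_j^{-1}|\le\beta$ and $|e_j|\le1$ for $j<k$. Then*

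$$|e_k|_A\le\rho^k|e_0|_A\exp\Big\{C\theta_0+C\sum_{j<k}\big(\theta_j^2+|e_j|^p\big)\Big\}. \tag{3.1}$$

*If these hypotheses hold for every $k$ and the series converges, then $\rho^{-k}|e_k|_A$ has a finite limit.*

*Proof:* Make the substitution $x\to B_*^{1/2}x$, $F\to B_*^{-1/2}F$, $B\to B_*^{-1/2}BB_*^{-1/2}$. It preserves symmetry, $\rho$ and $|e_k|_A$, and it changes the other quantities by bounded factors. So we may take $B_*=I$ and $A=I-M$, and use the Euclidean inner product.

Put $\omega_j=\theta_j+|e_j|^p$ and $a_j=\theta_j^2+|e_j|^p$. Then $\omega_j\le C$, $\omega_j^2\le Ca_j$, and

$$|s_j|+\sigma_j\le C|e_j|,\qquad|\varphi_j|\le C\omega_j|e_j|.$$

The matrix $N=\rho^2I-M^2$ commutes with $A$, and $0\preceq AN\preceq\rho^2A$. Define

$$V_j=\langle Ae_j,e_j\rangle,\qquad D_j=\langle ANe_j,e_j\rangle,\qquad W_0=V_0,\qquad W_{j+1}=V_{j+1}+D_j.$$

Thus $V_j\le W_j$, and by (2.2),

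$$W_{j+1}=\rho^2V_j+2\langle AMe_j,\varphi_j\rangle+\langle A\varphi_j,\varphi_j\rangle. \tag{3.2}$$

Let $j\ge1$. From $s_{j-1}=-Ae_{j-1}+\varphi_{j-1}$ we get $Ae_j=\varphi_{j-1}-Ms_{j-1}$, and hence

$$AMe_j=-\rho^2s_{j-1}-ANe_{j-1}+(M+N)\varphi_{j-1}.$$

We pair each of these three terms with $\varphi_j$. For the first, the symmetry of $E_j$ and (1.4) give

$$|\langle s_{j-1},\varphi_j\rangle|\le|\langle E_js_{j-1},s_j\rangle|+|\langle s_{j-1},R_j\rangle|\le C\big(|e_{j-1}|^p+|e_j|^p\big)|e_{j-1}||e_j|.$$

For the second, the Cauchy-Schwarz inequality for the form $AN$ gives

$$2|\langle ANe_{j-1},\varphi_j\rangle|\le\rho^2D_{j-1}+\rho^{-2}\langle AN\varphi_j,\varphi_j\rangle\le\rho^2D_{j-1}+\langle A\varphi_j,\varphi_j\rangle.$$

The third contributes at most $C\omega_{j-1}\omega_j|e_{j-1}||e_j|$. Substitution in (3.2) yields

$$W_{j+1}\le\rho^2W_j+C(a_{j-1}+a_j)(V_{j-1}+V_j). \tag{3.3}$$

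Let $Z_j=\max_{i\le j}\rho^{-2i}W_i$. By (3.2), $Z_1\le(1+C\omega_0)V_0$. By (3.3), $Z_{j+1}\le(1+Ca_{j-1}+Ca_j)Z_j$ for $j\ge1$. Multiplying these inequalities proves (3.1).

If $\sum a_j<\infty$, then $\{Z_j\}$ is bounded. By (3.3), the upward increments of the nonnegative sequence $\rho^{-2j}W_j$ are summable, so it converges. By (3.2), $|W_{j+1}-\rho^2V_j|\le C\omega_jV_j$ with $\omega_j\to0$. Hence $\rho^{-2j}V_j$ has the same limit. ∎

For symmetric secant rules that are merely of bounded deterioration, (2.1) and (3.1) give the rate $\rho+O(\Delta^2)$. For rules that also reduce a potential, they give the rate $\rho$ itself, and $B_0$ need not be close to $B_*$. Potentials of the kind used next go back to [3] and Byrd-Nocedal [4]. A similar confinement to a sublevel set is used by An [1] in a superlinear setting.

**Theorem 3.2.** *Let $\Psi\ge0$ be a function on a set $\mathcal B$ of symmetric matrices. Let $c>0$ be such that the members of $\mathcal B_c=\{B\in\mathcal B:\Psi(B)\le c\}$ are nonsingular, with $|B|$ and $|B^{-1}|$ uniformly bounded. Suppose there are $\kappa,\alpha_4,\epsilon_0>0$ such that, whenever $B_k\in\mathcal B_c$ and $0<|e_k|\le\epsilon_0$, the rule gives a $B_{k+1}\in\mathcal B$ with $|E_{k+1}s_k|\le\alpha_3\sigma_k^p|s_k|$ and*

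$$\Psi(B_{k+1})\le\Psi(B_k)-\kappa\theta_k^2+\alpha_4|e_k|^p. \tag{3.4}$$

*Then for each $c_0\in[0,c)$ there is an $\epsilon>0$ such that every run with $\Psi(B_0)\le c_0$ and $|e_0|<\epsilon$ exists and satisfies*

$$|e_k|_A\le\Big(1+C\sqrt{\Psi(B_0)+|e_0|^p}\Big)\rho^k|e_0|_A,\qquad k=0,1,\dots. \tag{3.5}$$

*Moreover, $\rho^{-k}|e_k|_A$ converges.*

*Proof:* Decrease $\epsilon_0$ so that $\epsilon_0\le1$ and the closed ball of radius $\epsilon_0$ about $x_*$ lies in $\Omega$. Suppose that $B_j\in\mathcal B_c$ and $|e_j|\le\epsilon_0$ for $j\le k$, and that $\alpha_4\sum_{j\le k}|e_j|^p\le c-c_0$. This is true for $k=0$ if $\epsilon$ is small.

Summing (3.4) shows that $B_{k+1}\in\mathcal B_c$ and $\kappa\sum_{j\le k}\theta_j^2\le c$. Theorem 3.1 then gives $|e_j|\le C_1\rho^j|e_0|$ for $j\le k+1$, with $C_1$ independent of $k$ and $\epsilon$. The supposition therefore holds for $k+1$, provided that

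$$C_1\epsilon\le\epsilon_0,\qquad \alpha_4(C_1\epsilon)^p\le(c-c_0)(1-\rho^p).$$

So it holds for all $k$. Summing (3.4) again gives $\sum_j(\theta_j^2+|e_j|^p)\le C(\Psi(B_0)+|e_0|^p)$, which also bounds $\theta_0^2$. Both assertions now follow from Theorem 3.1. ∎

## 4. The Jacobi-secant iteration.

Let $F=(f_1,\dots,f_n)^T$, let $u_i$ be the $i$th coordinate vector, and let $B_*$ be the diagonal part of $A$. The matrices $B_k=\operatorname{diag}(b_k^1,\dots,b_k^n)$ are updated by

$$b_{k+1}^i=\frac{f_i(x_{k+1})-f_i(x_{k+1}-s_k^iu_i)}{s_k^i}\quad\text{if }s_k^i\ne0,\qquad b_{k+1}^i=b_k^i\quad\text{if }s_k^i=0. \tag{4.1}$$

Theorem 4.1 of [8] gives every rate above $\rho$ for this method. That theorem also allows any entry to be left unchanged at any step, so it includes the iteration with $B_k=B_0$, whose rate can exceed $\rho$. We require an entry to be renewed whenever its quotient is defined. The method then retains any number of secant equations.

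**Theorem 4.1.** *Let the diagonal part $B_*$ of $A$ be nonsingular, with $0<\rho<1$, and let $r\in(\rho^{1+p},\rho)$. Then every run of (4.1) with $\Delta$ small enough exists and satisfies (2.3) and (2.4).*

*Proof:* By the mean value theorem, a renewed entry equals $\partial_if_i(z)$, where each coordinate of $z$ lies between the corresponding coordinates of $x_k$ and $x_{k+1}$. By (1.2), this entry differs from that of $B_*$ by at most $C\sigma_k^p$. As in [8], this gives (1.3) in the $\ell_\infty$ norm, and hence (2.1).

Let $1\le j\le k$. If $s_{k-j}^i=0$, then the $i$th component of $E_ks_{k-j}$ is zero. Otherwise the $i$th entry of $B_k$ was last renewed at a step $l\ge k-j$. Its error is then at most $C\sigma_l^p\le C\sigma_{k-j}^p$, by (2.1). Thus (1.4) holds with $d=n$. Since $\tau_n=0$, Theorem 2.2 applies. ∎

## 5. Least-change secant methods.

Let $\|\cdot\|$ come from an inner product, and let $\mathcal S$ be a subspace of $R^{n\times n}$. Write $P_s$ for the orthogonal projector onto $\mathcal S(s)=\{E\in\mathcal S:Es=0\}$.

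The direct fixed-scale least-change secant update [7], [9] takes $B_{k+1}$ to be the matrix in $B_*+\mathcal S$ nearest to $B_k$ among those that map $s_k$ to $y_k$. In this setting, consistency with $B_*$ will mean that $y_k=G_ks_k$ for some $G_k\in B_*+\mathcal S$ with $\|G_k-B_*\|\le\alpha\sigma_k^p$. Then $B_{k+1}=G_k+P_{s_k}(B_k-G_k)$, so

$$\|E_{k+1}-P_{s_k}E_k\|\le\alpha\sigma_k^p. \tag{5.1}$$

We call a rule a *projection rule* if it satisfies (5.1) whenever $s_k\ne0$ and $\sigma_k$ is small. The consistent Broyden, Schubert, Powell symmetric Broyden and sparse symmetric updates are examples. Adding a computed part that is Hölder continuous of order $p$ at $x_*$, as in [9], again gives a projection rule.

A projection rule is of bounded deterioration and retains one secant equation. Also $\theta_k\le C\|E_k-P_{s_k}E_k\|$, so the Pythagorean theorem gives the familiar estimate

$$\|E_{k+1}\|^2\le\|E_k\|^2-\kappa\theta_k^2+C(\|E_k\|+\sigma_k^p)\sigma_k^p \tag{5.2}$$

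for some $\kappa>0$.

Theorem 2.2 covers a single semisimple dominant eigenvalue. For a dominant conjugate pair, Theorem 2.3(b) shows that we must use the projection itself. Given a plane $V\subset R^n$, let $\mathcal S_V$ consist of the members of $\mathcal S$ that vanish on $V$. Call $V$ *regular* if, for some $C$,

$$\|Y-P_sY\|\le C\|Y\|\operatorname{dist}(s,V)/|s|\qquad\text{for all }Y\in\mathcal S_V,\ s\ne0. \tag{5.3}$$

For Broyden's update, $\mathcal S=R^{n\times n}$ with the Frobenius norm, and $Y-P_sY=Yss^T/s^Ts$. Every plane is then regular.

The next proof uses the idea that projections along independent steps contract; see Moré-Trangenstein [13]. Here the independence is needed only in $V$, and it is not assumed of the run.

**Theorem 5.1.** *Suppose that the dominant eigenvalues of $M$ are one algebraically simple nonreal conjugate pair, whose real invariant plane $V$ is regular. Then for every projection rule there is an $r<\rho$ such that all runs with $\Delta$ small enough satisfy (2.3) and (2.4).*

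*Proof:* Choose the vector norm so that $|Mv|=\rho|v|$ on $V$. We claim that there are $\chi\in(0,1)$ and $\nu\in(0,\rho/2]$ such that

$$\|P_{s'}P_sX\|\le\chi\|X\| \tag{5.4}$$

whenever $X\perp\mathcal S_V$, $0\ne v\in V$, $|s-v|\le\nu|v|$ and $|s'-Mv|\le\nu|v|$.

If not, there are sequences with $\|X\|=|v|=1$, $s-v\to0$, $s'-Mv\to0$ and $\|P_{s'}P_sX\|\to1$. By the Pythagorean theorem, $P_sX-X\to0$ and $P_{s'}P_sX-X\to0$. A limit point $(X,v)$ then has $X\in\mathcal S$ and $Xv=XMv=0$. Since $v$ and $Mv$ span $V$, we get $X\in\mathcal S_V$. This contradicts $X\perp\mathcal S_V$ and $\|X\|=1$.

Let $P$ be the spectral projector onto $V$, and let $Q=I-P$. Write $E_k=X_k+Y_k$ with $Y_k\in\mathcal S_V$ and $X_k\perp\mathcal S_V$. By (2.1), both parts have norm at most $C\Delta$. Put

$$v_k=(M-I)Pe_k,\qquad b_k=\|X_k\|\,|v_k|,\qquad g_k=|Qe_k|+|\varphi_k|+|\varphi_{k+1}|.$$

By (2.2),

$$|s_k-v_k|+|s_{k+1}-Mv_k|+|v_{k+2}-M^2v_k|\le C_1g_k.$$

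We next show that

$$b_{k+2}\le\chi\rho^2b_k+C\Delta g_k+C|e_k|^{1+p}. \tag{5.5}$$

If $C_1g_k\ge\nu|v_k|$, then $|v_{k+2}|\le Cg_k$, and (5.5) is immediate. Otherwise (5.4) applies to $s_k$ and $s_{k+1}$. Both steps have length at least $\rho|v_k|/2$ and lie within $C_1g_k$ of $V$. Using (5.1) twice, (5.4) for $X_k$, and (5.3) twice for $Y_k$, we find

$$\|X_{k+2}\|\le\|E_{k+2}-Y_k\|\le\chi\|X_k\|+C\Delta g_k/|v_k|+C|e_k|^p.$$

Since $b_{k+2}\le\rho^2|v_k|\,\|X_{k+2}\|+C\Delta g_k$, inequality (5.5) follows.

Furthermore, $E_ks_k=X_kv_k+E_k(s_k-v_k)$, so

$$|\varphi_k|\le Cb_k+C\Delta(|Qe_k|+|\varphi_k|)+C|e_k|^{1+p}. \tag{5.6}$$

Fix $r$ with $\max\{\tau_2,\rho^{1+p},\rho\sqrt\chi\}<r<\rho$, and define $\Phi_k$ as in Theorem 2.2. From (2.1) and (2.2),

$$|e_k|^{1+p}\le C\Delta|e_0|r^k,\qquad|Qe_k|\le Cr^k(|e_0|+\Phi_k).$$

We have $b_0,b_1\le C\Delta|e_0|$ and $\chi\rho^2<r^2$. Iterating (5.5) therefore gives $b_k\le C\Delta r^k(|e_0|+\Phi_k)$. Now (5.6) yields (2.6), and the proof ends as that of Theorem 2.2 did. ∎

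**Theorem 5.2.** *For every subspace $\mathcal S$ there is an open dense subset $\mathcal G$ of $\{M:0<\rho(M)<1\}$ with the following property. If $M\in\mathcal G$, then for every projection rule based on $\mathcal S$ there is an $r<\rho$ such that all runs with $\Delta$ small enough satisfy (2.3) and (2.4).*

*Proof:* The matrices whose dominant spectrum is one simple real eigenvalue or one simple conjugate pair form an open dense set. Theorem 2.2 covers the first kind. For the second kind, $V$ depends continuously on $M$, and a similarity near the identity moves $V$ to any nearby plane. By Theorem 5.1, it suffices to find an open dense set of regular planes. Regularity does not depend on the inner product, because $\|Y-P_sY\|=\operatorname{dist}(Y,\mathcal S(s))$. If $\mathcal S=\{0\}$ or $n\le2$, there is nothing to prove.

In an orthonormal basis of $\mathcal S$, the map $E\mapsto Es$ has a matrix that is linear in $s$. Let $\mu\ge1$ be its maximal rank, and choose $\mu$ rows whose exterior product $w(s)$ is not identically zero. Where $w(s)\ne0$, these rows span the orthogonal complement of $\mathcal S(s)$ in $\mathcal S$.

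Divide the components of $w$ by their greatest common divisor. The result $\tilde w$ is a homogeneous polynomial vector with no common factor. Its real zero set $Z$ is therefore empty or an algebraic cone of dimension at most $n-2$.

The set $\{w\ne0\}$ is dense and the decomposable $\mu$-vectors form a closed set. Hence, for $s\notin Z$, the vector $\tilde w(s)$ represents a $\mu$-dimensional subspace of $\mathcal S$. Its orthogonal complement $\mathcal L(s)$ in $\mathcal S$ depends smoothly on $s$. We have $\mathcal L(s)=\mathcal S(s)$ where $w(s)\ne0$, and so by continuity $\mathcal L(s)\subset\mathcal S(s)$ for all $s\notin Z$.

Consider the planes $V$ that miss $Z\setminus\{0\}$ and on which $w$ is not identically zero. They form an open set. The planes meeting $Z\setminus\{0\}$ form a semialgebraic set of dimension at most $(n-3)+(n-2)$, whereas the manifold of all planes has dimension $2n-4$. The planes on which $w$ vanishes form a proper algebraic subset. So our open set is dense.

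For $V$ in this set, $\mathcal S_V\subset\mathcal L(v)$ for a dense set of $v\in V$, and hence for every nonzero $v\in V$. If $Y\in\mathcal S_V$ and $s$ is a unit vector near $V$, the smoothness of $\mathcal L$ gives

$$\|Y-P_sY\|\le\operatorname{dist}(Y,\mathcal L(s))\le C\|Y\|\operatorname{dist}(s,V).$$

For the remaining unit vectors, (5.3) follows from $\|Y-P_sY\|\le\|Y\|$. Thus $V$ is regular. ∎

For Broyden's update, the endpoint rate can be reached for every $M$, provided that it is measured in the Euclidean norm. When $M$ is normal, this rate is $\rho$.

**Theorem 5.3.** *Let $B_{k+1}=B_k+(y_k-B_ks_k)s_k^T/s_k^Ts_k$ with $y_k$ satisfying (1.5), and let $r_*=|M|_2<1$. Then every run with $\Delta$ small enough satisfies*

$$|(I-M)e_k|_2\le(1+C\Delta)\,r_*^k\,|(I-M)e_0|_2,\qquad k=0,1,\dots.$$

*Proof:* We use the Euclidean norm and the notation $\omega_k$, $a_k$ of Theorem 3.1. By (1.5),

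$$E_k-E_{k+1}=E_ks_ks_k^T/|s_k|^2+O(\sigma_k^p), \tag{5.7}$$

so this is a projection rule. By (2.1) and (5.2), $\sum a_k\le C\Delta$.

Put $z_k=(I-M)e_k$ and $L=M^T(I-M)B_*^{-1}$. From (2.2),

$$z_{k+1}=Mz_k+(I-M)\varphi_k,\qquad z_k=-s_k+\varphi_k,\qquad|\varphi_k|\le C\omega_k|z_k|.$$

Expanding the square gives

$$|z_{k+1}|^2\le r_*^2|z_k|^2+2s_k^TLE_ks_k+Ca_k|z_k|^2.$$

We have $|s_k|^2=(1+O(\omega_k))|z_k|^2$ and $|s_k^TLE_ks_k|\le C\theta_k|s_k|^2$. Hence (5.7) gives

$$|z_{k+1}|^2\le\big[r_*^2+2\operatorname{tr}L(E_k-E_{k+1})+Ca_k\big]|z_k|^2.$$

Factor out $r_*^2$, apply $1+t\le e^t$, and multiply over $k$. The traces telescope to $\operatorname{tr}L(E_0-E_k)=O(\Delta)$, and the result follows. ∎

We finish with the symmetric updates.

**Theorem 5.4.** *Let $A$ and $B_*$ be symmetric, with $B_*$ positive definite and $0<\rho<1$. Consider either*

*(a) a projection rule that produces symmetric matrices, with a symmetric $B_0$ for which $\|B_0-B_*\|$ is less than the distance from $B_*$ to the singular matrices; or*

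*(b) the BFGS or DFP update, with $y_k$ satisfying (1.5) near $x_*$ and with any symmetric positive definite $B_0$.*

*There are $\epsilon>0$ and $C$, depending on $B_0$, such that every run with $|e_0|<\epsilon$ exists and satisfies $|e_k|_A\le C\rho^k|e_0|_A$ for all $k$. Moreover, $\rho^{-k}|e_k|_A$ converges.*

*Proof:* We verify the hypotheses of Theorem 3.2, noting that $\sigma_k\le C|e_k|$ when $B_k\in\mathcal B_c$. In case (a), take $\Psi(B)=\|B-B_*\|^2$, and choose $\sqrt c$ strictly between $\|E_0\|$ and the distance to the singular matrices. Then (3.4) follows from (5.2).

In case (b), both updates are invariant under the substitution used in Theorem 3.1, so we may take $B_*=I$ and use the Euclidean norm. Both satisfy $B_+s=y$, and both are unchanged when $s$ and $y$ are scaled together. We therefore take $|s|=1$.

For the BFGS update

$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts},$$

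use the function $\Psi(B)=\operatorname{tr}B-\log\det B-n$ of [4]. Its sublevel sets are compact sets of positive definite matrices. Fix any $c>\Psi(B_0)$.

Suppose first that $y=s$. Put $b=s^TBs$ and $t^2=|Bs|^2-b^2$. Then $\operatorname{tr}B_+=\operatorname{tr}B-|Bs|^2/b+1$ and $\det B_+=\det B/b$, so

$$\Psi(B_+)-\Psi(B)=-(b-1-\log b)-t^2/b.$$

On $\mathcal B_c$ this is at most $-\kappa[(b-1)^2+t^2]=-\kappa|(B-I)s|^2$, for some $\kappa>0$. Near the compact set on which $B\in\mathcal B_c$, $|s|=1$ and $y=s$, the matrix $B_+$ is positive definite and $\Psi(B_+)$ is a smooth function of $(B,s,y)$. By (1.5), the actual $y$ changes $\Psi(B_+)$ by at most $C|e_k|^p$. This proves (3.4).

For DFP, use the potential $B\mapsto\Psi(B^{-1})$. When $y=s$, the inverse is updated by the BFGS formula. Since $|(B-I)s|\le|B|\,|(B^{-1}-I)s|$, the same argument applies. ∎

As an example, let $F$ be the gradient of $\frac12|H(x)|_2^2$, where $H''$ is Lipschitz continuous and $H'(x_*)$ has full column rank. The vectors

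$$y_k=H'(x_{k+1})^T\big(H(x_{k+1})-H(x_k)\big)$$

satisfy (1.5) with $p=1$ and $B_*=H'(x_*)^TH'(x_*)$. In this case $\rho$ is the linear convergence factor of the Gauss-Newton method. If $0<\rho<1$, then BFGS and DFP with these vectors have errors $O(\rho^k)$ from every symmetric positive definite initial matrix, for $x_0$ near enough to $x_*$.

For nonsymmetric problems outside the hypotheses of Theorems 2.2 and 5.1–5.3, we make no claim that a least-change update attains the stationary rate up to a constant.
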